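\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\ttt}{\mathbf{t}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LW}{\text{\normalfont LW}}
\newcommand{\OPT}{\text{\normalfont OPT}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}

\title{\bf Two numbers per item:\\ a simple auction with constant Bayesian liquid price of anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an auction that sells each of $m$ indivisible items separately can be efficient at Bayes-Nash equilibria when the $n$ agents have hard private budgets. Types are independent, no agent bids more than her budget in total, and the benchmark is the realized liquid welfare, which caps values at budgets in every outcome, before expectations are taken. The standard formats all fail: if each item goes to a highest bidder, ties are broken item by item, and nobody pays more than she bids, then on some additive instance every equilibrium loses a factor of $n/6$. Our main result is that a second number per item removes this obstacle. In our auction, each agent submits a bid and a forecast of the highest opposing bid, and the forecasts of the others determine her reserve price. The agents know the prior, but the auctioneer does not. For $n\geq 3$ agents with bounded budgets, equilibria always exist. Every equilibrium is within a factor of $37+33/(n-2)\leq 70$ of optimal for subadditive valuations, and within $37/3$ for fractionally-subadditive ones, up to an additive term of $16m\delta$, where $\delta>0$ is an arbitrarily small bid increment. The auction may leave items unsold, pays an arbitrarily small bonus for forecasting, and privately tells each agent one random number before she bids.
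\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the sale of indivisible items to agents who have combinatorial preferences and limited money. The simplest way to organize such a sale is to collect a bid for each item and let the highest bid win. Without budgets, this works very well: with independent subadditive valuations, every Bayes-Nash equilibrium of the simultaneous first price auction achieves half of the optimal social welfare \citep{FFGL13}. With budgets, the usual benchmark is the {\em liquid welfare} \citep{DPL14,ST13}, which counts the value of each agent only up to her budget. For this benchmark, \citet{V20} showed that all {\em pure} equilibria of a large class of highest-bid auctions are within a factor of $2$ of optimal, for conservative subadditive agents with complete information. He asked what happens at Bayes-Nash equilibria, both for these auctions and for simple auctions more broadly.

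Once outcomes are random, the cap can be applied before or after averaging. We follow \citet{AFGR17} and apply it before, so an agent contributes the expectation of the minimum of her value and her budget. This {\em realized} liquid welfare is the average quality of the allocations that the auction really produces, and it is the more demanding of the two measures. It detects a kind of waste that has no counterpart in pure equilibria or in auctions without budgets. The next example, in the spirit of those of \citet{AFGR17}, shows it.

\begin{example}\label{ex:gamble}
Each of $n$ agents has a budget of $1$, and values an item that nobody else wants at $1$. There is also a prize, which all agents value at a huge amount. Even a slim chance of the prize is worth more to an agent than her own item, so she stakes her entire budget on the prize. One agent wins it, and the others are left with nothing. The realized liquid welfare is $1$, although $n$ is possible. If we capped {\em expected} values instead, each agent's chance at the prize would count as a full budget, and the outcome would look optimal. \qed
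\end{example}

\noindent
Thus, budget-constrained agents may {\em gamble}. The usual price of anarchy arguments show that an agent has high expected utility, and this is of no help against a gambler, whose expected utility is enormous. \citet{AFGR17} obtained a constant bound for additive agents by assuming that every item can be cut into $n$ shares, and showed that the first and second price auctions do not admit such a bound for indivisible items. It remained open whether some other simple auction does.

\subsection{Our contribution}
We show that the answer is yes, even for subadditive valuations. Our auction, the {\em forecast auction}, is a simultaneous first price auction with reserve prices that are set by the agents. For every item, an agent submits a bid and a forecast of the highest opposing bid. The highest bidder pays her bid, and receives the item if the bid is at least about four times the average forecast of the other agents. Forecasts are rewarded with an arbitrarily small bonus. Each reserve price is also multiplied by a random factor close to $1$, which is told privately to the agent concerned. Every item is handled separately, and the auctioneer needs no information about valuations, budgets or their distributions.

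Suppose that there are $n\geq3$ agents with independent types and bounded budgets, that bids are multiples of an increment $\delta$, and that the bids of an agent sum to at most her budget. In Section~\ref{sec:upper} we prove that, at every Bayes-Nash equilibrium, the expected optimal liquid welfare exceeds the realized liquid welfare by a factor of at most
\[
37+\frac{33}{n-2}\ \text{ for subadditive agents,}\qquad
\frac{41}{6}+\frac{11}{2(n-2)}\ \text{ for fractionally-subadditive agents,}
\]
up to an additive term of $16m\delta$. To the best of our knowledge, no prior-free item-bidding auction was previously known to have a constant guarantee of this kind for indivisible items, even with additive valuations.

The proof turns on an {\em upper} bound on what an agent can win. If reserve prices are a few times the expected winning bids, then an agent can secure a constant fraction of the value of any bundle whose reserve prices she can afford. But she can never receive any other bundle. Her value in the luckiest outcome is therefore at most a constant times the sum of her expected utility and her budget, which leaves no room for a gamble.

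In Section~\ref{sec:lower} we show that no choice of payment rule can achieve the same. Consider any auction that gives each item to a highest bidder, breaks ties item by item, and charges no agent more than her bids. There is an additive instance on which {\em all} of its equilibria lose a factor of $n/6$. This covers the whole class of \citet{V20}, and so answers his question about auctions with convex payment rules: their Bayesian price of stability for the realized liquid welfare is at least linear. In Section~\ref{sec:existence} we prove that the forecast auction always has an equilibrium, so our upper bounds are never vacuous. In Section~\ref{sec:mph} we obtain a ratio of $O(k)$ for valuations with complementarities among at most $k$ items. Section~\ref{sec:open} discusses the limits of our results.

\subsection{Other related work}
For divisible resources, \citet{CV16} and \citet{CST16} proved constant bounds for proportional allocation under the weaker measure that caps expected values. Recently, \citet{KST26} gave liquid welfare guarantees for simultaneous first price, second price and all-pay auctions, including results for subadditive agents. By Theorem~\ref{thm:lower}, constant guarantees for those formats cannot hold for the realized liquid welfare at Bayes-Nash equilibria.

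Constant guarantees for the realized liquid welfare are known when the seller knows the prior and serves the agents one at a time. \citet{FLP19} use item prices for fractionally-subadditive agents, and \citet{KR26} obtain a ratio of $12$ for subadditive agents with dynamic bundle prices. Without a prior, \citet{FLP19} give a truthful $O(\sqrt{\log m})$-approximation for fractionally-subadditive agents, using rounds of demand queries. Our auction has a single round of bids, and relies on what the agents know about each other. Some reliance of this kind is unavoidable, since short simultaneous messages cannot approximate the social welfare within a constant on all inputs \citep{DNO14}.

Several of our tools come from earlier work. Bidding a sample of the opposing bids is the idea of \citet{FFGL13}. Pricing an item in proportion to an expected quantity is familiar from posted price mechanisms \citep{FGL15}. Applying a reserve only after the highest bidder has been chosen is the lazy rule of \citet{DRY15}. Scoring rules that elicit a mean go back to \citet{Savage71}, and they are used to score one agent against others in peer prediction \citep{MRZ05}. Sellers who obtain the prior from the bidders appear in the work of \citet{CR05} and \citet{ACM12} on revenue. Finally, the use of private noise to obtain equilibria follows \citet{MW85}.

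\section{Preliminaries}\label{sec:prelim}
We have a set $[m]$ of {\em items} and a set $[n]$ of {\em players}. The {\em type} of player $i$ is a pair $(v_i,c_i)$, consisting of a {\em valuation} $v_i:2^{[m]}\to\mathbb{R}_{\geq0}$ and a {\em budget} $c_i\geq0$. Valuations are monotone and satisfy $v_i(\varnothing)=0$. For a vector $z$ indexed by items, we write $z(S)=\sum_{j\in S}z_j$. A valuation $v$ is
\begin{itemize}
\item {\em additive} if $v(S)=a(S)$ for some non-negative vector $a$;
\item {\em fractionally-subadditive} if for each bundle $S$ there is a non-negative vector $a$ with $a(S)=v(S)$ and $a(T)\leq v(T)$ for all $T$;
\item {\em subadditive} if $v(S\cup T)\leq v(S)+v(T)$ for all $S,T$.
\end{itemize}
Each class contains the previous one. Types are drawn independently from distributions that are known to the players but not to the auctioneer, and each player sees only her own type. We assume that budgets are bounded by some number $\bar c$, which the auction does not use. Complete information is the case in which the distributions are point masses.

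Player $i$ places a bid $b_{ij}\geq0$ on each item $j$. The budget is a hard constraint on her bids:
\begin{equation}\label{eq:budget}
\sum_{j\in[m]}b_{ij}\leq c_i .
\end{equation}
This is the budget half of the conservative bidding assumption of \citet{V20}. We do not require bids to stay below values. The {\em utility} of a player is her value for the bundle she receives, minus her payment, plus any bonus that the auction pays her. A {\em strategy} maps the private information of a player to a distribution over her feasible messages. A strategy profile is a {\em Bayes-Nash equilibrium} (in short, an {\em equilibrium}) if, for almost every value of her private information, each player's strategy maximizes her conditional expected utility.

For an allocation $\XX=(X_1,\dots,X_n)$ of disjoint bundles, let
\[
\LW(\XX)=\sum_{i\in[n]}\min\{v_i(X_i),c_i\}.
\]
Let $\OO$ be an allocation that maximizes $\LW$ for the realized types, and let $\OPT=\EE[\LW(\OO)]$. The {\em realized liquid welfare} of an equilibrium is $\EE[\LW(\XX)]$, where $\XX$ is its random allocation. The {\em liquid price of anarchy} of an auction is the supremum of $\OPT/\EE[\LW(\XX)]$ over all instances and equilibria. The {\em liquid price of stability} is defined in the same way, using the best equilibrium of each instance.

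We denote by $\calS$ the class of auctions in which each player submits one bid per item, each item goes to a highest bidder, and each player pays between zero and the sum of her bids. Ties for an item are broken by a possibly randomized rule that sees only the bids for this item. The class contains the simultaneous first price, second price and all-pay auctions, and all auctions studied by \citet{V20} that sell the items separately.

We now define the {\em forecast auction}, for $n\geq3$ players.\footnote{For $n\leq2$, giving all items to a uniformly random player achieves half of the optimum.} It has a bid increment $\delta>0$, a bonus rate $\varepsilon>0$, and a multiplier $\alpha\geq2$. We take $\alpha=4$ except in Section~\ref{sec:mph}.
\begin{enumerate}
\item Each player $i$ is privately told a {\em handicap} $h_i$, drawn independently and uniformly from $[1,33/32]$.
\item The players simultaneously submit, for each item $j$, a bid $b_{ij}\in\{0,\delta,2\delta,\dots\}$ and a {\em forecast} $f_{ij}\in\mathbb{R}_{\geq0}$.
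\item The {\em reserve} $r_{ij}$ of player $i$ for item $j$ is the smallest multiple of $\delta$ that is at least
\begin{equation}\label{eq:reserve}
\alpha\, h_i\Big(\delta+\frac{1}{n-2}\sum_{\ell\neq i}f_{\ell j}\Big).
\end{equation}
\item The highest bidder $i$ for item $j$ (the one of lowest index, in case of a tie) pays $b_{ij}$. She receives the item if $b_{ij}\geq r_{ij}$. Otherwise, the item stays unsold.
\item Let $q_{ij}=\max_{\ell\neq i}b_{\ell j}$. Each player $i$ receives the bonus
\[
\varepsilon\sum_{j\in[m]}\frac{\delta^2+f_{ij}\,q_{ij}}{\sqrt{\delta^2+f_{ij}^2}} .
\]
\end{enumerate}
No player ever pays more than her bids. By the Cauchy--Schwarz inequality, each fraction in Step~5 is at most $\delta+q_{ij}$, so the bonuses total at most $\varepsilon n$ times the sum of the revenue and $m\delta$. All our results hold for every $\varepsilon>0$. The bonus cannot be used to relax \eqref{eq:budget}. The handicaps are needed only for the existence of equilibria.

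\begin{example}
Step~4 is designed so that a forecast has no effect on the bundle or payment of the player who makes it. If an item that fails its reserve were passed to the next bidder, the agents of Example~\ref{ex:gamble} would inflate their forecasts to push their rivals away from the prize, and no small bonus could stop them. It also matters that a highest bid is paid even when it misses the reserve. Otherwise, the players could sustain arbitrarily high reserves with bids that cost them nothing. \qed
\end{example}

\section{Upper bounds for the forecast auction}\label{sec:upper}
Fix an equilibrium of the forecast auction. Let $\mu_j=\EE[\max_\ell b_{\ell j}]$ be the expected winning bid for item $j$, and set
\[
\beta=\frac{33}{32}\cdot\frac{n-1}{n-2}\cdot\alpha .
\]
We first show that every player can predict her reserves exactly, and that they are proportional to the expected winning bids.

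\begin{lemma}\label{lem:forecast}
Almost surely, $f_{ij}=\EE[q_{ij}]$ for all $i$ and $j$. Hence, $r_{ij}$ is determined by $h_i$, and
\begin{equation}\label{eq:sandwich}
\alpha(\mu_j+\delta)\ \leq\ r_{ij}\ \leq\ \beta\mu_j+2\alpha\delta .
\end{equation}
Moreover, the bids of each player maximize her expected value minus her expected payment.
\end{lemma}

\begin{proof}
The bundle and the payment of player $i$ do not depend on her forecasts, and her bonus does not depend on her bids. She therefore optimizes the two parts of her message separately, which gives the last claim. The bids of the others are bounded, and are independent of her type, her handicap and her own randomization. So, by the Cauchy--Schwarz inequality, her expected bonus for item $j$ is
\[
\varepsilon\cdot\frac{\delta^2+f_{ij}\,\EE[q_{ij}]}{\sqrt{\delta^2+f_{ij}^2}}\ \leq\ \varepsilon\sqrt{\delta^2+\EE[q_{ij}]^2},
\]
with equality only if $f_{ij}=\EE[q_{ij}]$. This proves the first claim.

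Each of the $n-1$ numbers $q_{\ell j}$ with $\ell\neq i$ is at most the highest bid for $j$, and all but at most one of them are equal to it. Taking expectations gives
\[
(n-2)\mu_j\leq\sum_{\ell\neq i}f_{\ell j}\leq(n-1)\mu_j .
\]
We substitute this in \eqref{eq:reserve}. Since $1\leq h_i\leq33/32$, rounding adds at most $\delta$, and $\frac{33}{32}\alpha+1\leq2\alpha$, we obtain \eqref{eq:sandwich}.
\end{proof}

In the next two lemmas, we fix a player $i$, her type $(v,c)$ and her handicap, outside the null set on which the equilibrium condition may fail. We write $r=(r_{ij})_{j\in[m]}$ for her reserves, which are now a fixed vector, and $X$ for her random bundle. Conditional on her type and handicap, let
\[
P=\EE[\text{payment of }i],\qquad u=\EE[v(X)]-P,\qquad L=\EE[\min\{v(X),c\}].
\]
By \eqref{eq:budget} we have $P\leq c$, and $u\geq0$ since she can bid zero everywhere. We call a bundle $S$ {\em affordable} if $r(S)\leq c$.

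The next lemma shows that the player can secure a constant fraction of every affordable bundle. For subadditive valuations, the natural deviation is to imitate the opposing bids, as in \citet{FFGL13}. However, the reserves of the bundle may already use up her whole budget. We therefore use two deviations: one collects the items for which meeting the reserve is enough, and the other imitates the opponents on the remaining items only.

\begin{lemma}\label{lem:deviation}
Let $\alpha=4$, and let $S$ be an affordable bundle. If $v$ is subadditive, then
\[
u\geq\tfrac14\big(v(S)-2r(S)\big).
\]
If $v$ is fractionally-subadditive, then
\[
u\geq\tfrac34\big(v(S)-r(S)\big).
\]
\end{lemma}

\begin{proof}
We may assume that $S\neq\varnothing$, so that $c\geq r(S)>0$. Let $t_j=q_{ij}+\delta$, and $\ttt=(t_j)_{j\in[m]}$. Any bid of at least $\max\{t_j,r_j\}$ gets item $j$, and \eqref{eq:sandwich} gives
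\begin{equation}\label{eq:threshold}
\EE[t_j]\leq\mu_j+\delta\leq r_j/4 .
\end{equation}

Suppose that $v$ is subadditive. Let $G$ be the event that $\ttt(S)\leq c$. By \eqref{eq:threshold} and Markov's inequality, $\Pr[G]\geq3/4$. Let $\ttt'$ and $\ttt''$ be independent samples from the distribution of $\ttt$ conditional on $G$, which are also independent of $\ttt$. For vectors $y$ and $z$, define
\[
D(y)=\{j\in S: y_j>r_j\},\qquad A(y,z)=\{j\in D(y): y_j\geq z_j\}.
\]

In the first deviation, the player bids $r_j$ on each $j\in S$, and zero elsewhere. This is feasible since $S$ is affordable. She receives all of $S\setminus D(\ttt)$ and pays at most $r(S)$. Counting her value only when $G$ occurs, we get
\begin{equation}\label{eq:flat}
u\geq\tfrac34\,\EE\big[v(S\setminus D(\ttt''))\big]-r(S).
\end{equation}

In the second deviation, she draws $\ttt'$, bids $t'_j$ on each $j\in D(\ttt')$, and bids zero elsewhere. These bids are multiples of $\delta$, and their sum is at most $\ttt'(S)\leq c$. She receives all of $A(\ttt',\ttt)$. Her expected payment is at most $\EE[\ttt(S)\mid G]\leq\EE[\ttt(S)]\leq r(S)/4$, where the first inequality holds because $G$ is a lower tail event for $\ttt(S)$. Again counting her value only when $G$ occurs, we get
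\begin{equation}\label{eq:mimic}
u\geq\tfrac34\,\EE\big[v(A(\ttt',\ttt''))\big]-\tfrac14r(S).
\end{equation}

Now, take any $j\in D(\ttt'')$. If $t'_j\geq t''_j$, then $t'_j>r_j$ and so $j\in A(\ttt',\ttt'')$. Otherwise, $j\in A(\ttt'',\ttt')$. Hence, the three sets $S\setminus D(\ttt'')$, $A(\ttt',\ttt'')$ and $A(\ttt'',\ttt')$ cover $S$. The last two have the same distribution, so subadditivity yields
\[
v(S)\leq\EE\big[v(S\setminus D(\ttt''))\big]+2\,\EE\big[v(A(\ttt',\ttt''))\big].
\]
Adding \eqref{eq:flat} and twice \eqref{eq:mimic}, we obtain $3u\geq\frac34v(S)-\frac32r(S)$, which is the first claim.

Next, suppose that $v$ is fractionally-subadditive, and let $a$ be a vector with $a(S)=v(S)$ and $a(T)\leq v(T)$ for all $T$. The player bids $r_j$ on each $j\in S$ with $a_j\geq r_j$, and zero elsewhere. By \eqref{eq:threshold} and Markov's inequality, she receives each such item with probability at least $3/4$, and she pays only for items that she receives. Therefore,
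\[
u\geq\tfrac34\sum_{j\in S}\max\{a_j-r_j,0\}\geq\tfrac34\big(v(S)-r(S)\big). \qedhere
\]
\end{proof}

We now come to the main step. The player can only receive affordable bundles, so we may apply Lemma~\ref{lem:deviation} to the bundle that she receives in any single outcome. Read in this direction, the lemma is an upper bound on her realized value.

\begin{lemma}\label{lem:gamble}
Let $\gamma>0$ and $\kappa\geq1$ satisfy $\gamma\kappa\leq1$, and suppose that $u\geq\gamma(v(S)-\kappa r(S))$ for every affordable bundle $S$. If $c>0$, then
\begin{equation}\label{eq:nogamble}
L\ \geq\ \frac{c\,(u+P)}{u/\gamma+\kappa c}.
\end{equation}
Moreover, for any $c\geq0$ and every bundle $S$, affordable or not,
\begin{equation}\label{eq:player}
\min\{v(S),c\}-\kappa r(S)+\kappa\beta P\ \leq\ \frac{1+\kappa\beta}{\gamma}\cdot L .
\end{equation}
\end{lemma}

\begin{proof}
If $c=0$, then $P=L=0$ and \eqref{eq:player} holds. Otherwise, rescale money so that $c=1$, and put $w=u/\gamma$.

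The player receives an item only if her bid meets its reserve. By \eqref{eq:budget}, her bundle $X$ is thus affordable in every outcome, and the hypothesis gives
\[
v(X)\leq w+\kappa r(X)\leq w+\kappa .
\]
Since $w+\kappa\geq1$, it follows that $\min\{v(X),1\}\geq v(X)/(w+\kappa)$. Taking expectations, we get
\[
L\geq\frac{\gamma w+P}{w+\kappa},
\]
which is \eqref{eq:nogamble}.

Next, observe that $\min\{v(S),1\}-\kappa r(S)\leq\min\{w,1\}$ for every $S$. Indeed, if $S$ is affordable this follows from the hypothesis, and otherwise the left side is negative. To prove \eqref{eq:player}, it now suffices to verify that
\[
\big(\min\{w,1\}+\kappa\beta P\big)(w+\kappa)\ \leq\ (1+\kappa\beta)\Big(w+\frac P\gamma\Big).
\]
Both sides are affine in $P$, and $P\in[0,1]$, so we only check the endpoints. For $P=0$, the left side is at most $(1+\kappa)w$, and $\beta\geq1$. For $P=1$, it is at most $(1+\kappa\beta)(w+\kappa)$, and $\kappa\leq1/\gamma$.
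\end{proof}

For a subadditive player, \eqref{eq:nogamble} and $u\leq\EE[v(X)]$ imply that $L\geq\frac16\min\{\EE[v(X)],c\}$. So, for each type separately, capping before or after averaging makes a difference of at most a factor of $6$. In Example~\ref{ex:gamble}, the same factor is $n$.

It remains to sum \eqref{eq:player} over the players. The payments then cancel the reserves of the optimal bundles.

\begin{lemma}\label{lem:sum}
If the hypothesis of Lemma~\ref{lem:gamble} holds with the same $\gamma$ and $\kappa$ for every player and almost every type and handicap, then
\[
\OPT\leq\frac{1+\kappa\beta}{\gamma}\cdot\EE[\LW(\XX)]+2\alpha\kappa m\delta .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:player} holds for all bundles at once, so we may take $S=O_i$ even though $O_i$ depends on the types of the other players. We take expectations and sum over $i$. The highest bid for every item is always paid, so the expected payments add up to $\sum_j\mu_j$. Hence,
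\[
\OPT-\kappa\,\EE\Big[\sum_{i\in[n]}\sum_{j\in O_i}r_{ij}\Big]+\kappa\beta\sum_{j\in[m]}\mu_j\ \leq\ \frac{1+\kappa\beta}{\gamma}\cdot\EE[\LW(\XX)].
\]
The bundles $O_i$ are disjoint, so by \eqref{eq:sandwich} the double sum is at most $\beta\sum_j\mu_j+2\alpha m\delta$. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider the forecast auction with $\alpha=4$ and $n\geq3$ players who have independent types and bounded budgets. If the valuations are subadditive, then every Bayes-Nash equilibrium satisfies
\[
\OPT\leq\Big(37+\frac{33}{n-2}\Big)\,\EE[\LW(\XX)]+16m\delta .
\]
If the valuations are fractionally-subadditive, then every Bayes-Nash equilibrium satisfies
\[
\OPT\leq\Big(\frac{41}{6}+\frac{11}{2(n-2)}\Big)\,\EE[\LW(\XX)]+8m\delta .
\]
\end{theorem}

\begin{proof}
We have $\beta=\frac{33}{8}\big(1+\frac1{n-2}\big)$. By Lemma~\ref{lem:deviation}, we can apply Lemma~\ref{lem:sum} with $(\gamma,\kappa)=(1/4,2)$ in the first case, and with $(\gamma,\kappa)=(3/4,1)$ in the second. The resulting factors $4+8\beta$ and $\frac43(1+\beta)$ are the stated ones.
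\end{proof}

Choosing a small increment turns these into purely multiplicative bounds.

\begin{corollary}\label{cor:lpoa}
Let $\eta\in(0,1)$. On the instances of Theorem~\ref{thm:upper} with $\OPT\geq16m\delta/\eta$, the liquid price of anarchy of the forecast auction is at most $70/(1-\eta)$ for subadditive valuations, and at most $37/(3(1-\eta))$ for fractionally-subadditive valuations.
\end{corollary}

The forecasts entered the analysis only through Lemma~\ref{lem:forecast}. Thus, if a seller announces the reserves herself, the same bounds hold at every equilibrium whose expected winning bids satisfy \eqref{eq:sandwich}.

\section{A lower bound for auctions in $\calS$}\label{sec:lower}
We now show that the loss in Example~\ref{ex:gamble} affects every auction in $\calS$ and all of its equilibria. \citet{AFGR17} gave bad equilibria for the first and second price auctions. Since we allow arbitrary payment rules, we cannot describe the equilibria explicitly. Instead, we make each player absent with probability $1/2$, so that everyone has some chance of the prize, and we argue that no two players can both hold back a part of their budgets.

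\begin{theorem}\label{thm:lower}
For every auction in $\calS$ and every $n\geq2$, there is an instance with $n$ players, $n+1$ items, independent types and additive valuations, in which $\OPT\geq n/2$ and every Bayes-Nash equilibrium has $\EE[\LW(\XX)]\leq3$. This holds both for real bids and for bids that are multiples of $\delta$, where $1/\delta$ is an integer.
\end{theorem}

\begin{proof}
Call the items $0,1,\dots,n$. For $j\geq1$, let $z_{ij}$ be the probability that item $j$ goes to player $i$ when all bids for it are zero. The average of $\sum_iz_{i,\sigma(i)}$ over all permutations $\sigma$ of $[n]$ is at most $1$. We can thus rename the items so that $\sum_iz_{ii}\leq1$.

Each player $i$ is independently {\em absent} with probability $1/2$, in which case her valuation and budget are zero. Otherwise, she is {\em present}: her budget is $1$, and she values item $0$ at $\Lambda=n^22^n$, item $i$ at $1$, and all other items at $0$. Giving item $i$ to player $i$ for every $i$ shows that $\OPT\geq n/2$.

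Fix an equilibrium. Call player $i$ {\em cautious} if she is present and bids less than $1$ on item $0$, and let $s_i\leq1/2$ be the probability of this event. Let $F_i$ be the event that $i$ is cautious, all other bids for item $0$ are below $1$, and $i$ does not receive item $0$.

Suppose that, whenever she would be cautious, player $i$ instead bids $1$ on item $0$ and zero elsewhere. She still receives item $0$ in every outcome in which she received it before, and now also in $F_i$. In each outcome in which she changes her bids, she loses a value of at most $1$ from the other items, and her payment grows by at most $1$. Since the change is not profitable,
\[
\Lambda\cdot\Pr[F_i]\leq2s_i\leq1 .
\]
If two players $i$ and $\ell$ are cautious and everyone else is absent, then $F_i$ or $F_\ell$ occurs. By independence, $s_is_\ell\,2^{-(n-2)}\leq2/\Lambda$, and so $s_is_\ell\leq1/n^2$. Consequently, at most one player has $s_i>1/n$, and $\sum_is_i\leq3/2$.

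The winner of item $0$ contributes at most $1$ to the liquid welfare. Any other player $i$ contributes at most $1$, and only if she is present and receives item $i$. If she is present but not cautious, then by \eqref{eq:budget} she bids zero on item $i$, and receives it with probability at most $z_{ii}$. Therefore,
\[
\EE[\LW(\XX)]\leq1+\sum_is_i+\frac12\sum_iz_{ii}\leq3 . \qedhere
\]
\end{proof}

The deviation in this proof never bids above value, so the theorem also holds under the full conservative bidding assumption of \citet{V20}. With a bid increment the game is finite, and has an equilibrium by Nash's theorem. This gives the following corollary.

\begin{corollary}\label{cor:lpos}
With bids that are multiples of $\delta$, where $1/\delta$ is an integer, every auction in $\calS$ has Bayesian liquid price of stability at least $n/6$, even for additive valuations.
\end{corollary}

\section{Existence of equilibria}\label{sec:existence}
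An equilibrium of the forecast auction requires bids and reserves that are consistent with each other, and hard budgets make this delicate. In Example~\ref{ex:gamble}, all players want to bid for the prize when its reserve is $1$, and none can when it is slightly higher. The handicaps smooth out this jump, because they let a reserve exclude a player with any desired probability. Since the player knows her handicap, she also knows whether she is excluded, and so the smoothing gives her nothing to gamble on.

\begin{theorem}\label{thm:existence}
For $n\geq3$ players with independent types, bounded budgets and arbitrary monotone valuations, the forecast auction has a Bayes-Nash equilibrium.
\end{theorem}

\begin{proof}
Let $\calB$ be the finite set of bid vectors whose entries are multiples of $\delta$ and sum to at most $\bar c$. For $T\subseteq\calB$, let $\Delta(T)$ be the set of distributions supported on $T$. Consider a profile $\xx=(x_1,\dots,x_n)\in\Delta(\calB)^n$, and let $f_{ij}(\xx)$ be the expectation of $q_{ij}$ when each player $\ell$ independently draws her bids from $x_\ell$. This is a continuous function of $\xx$.

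Write $\omega=(v_i,c_i,h_i)$ for the private information of player $i$. Let $U_i(\bb,\omega,\xx)$ be her expected value minus her expected payment if she bids $\bb$, while each other player $\ell$ bids according to $x_\ell$ and forecasts $(f_{\ell j}(\xx))_{j\in[m]}$. The reserves of the others do not affect this quantity. Let $T_i(\omega,\xx)$ be the non-empty set of maximizers of $U_i(\cdot,\omega,\xx)$ among the vectors in $\calB$ that satisfy \eqref{eq:budget}, and define the Minkowski sum
\[
\Gamma_i(\xx)=\sum_{\varnothing\neq T\subseteq\calB}\Pr_\omega[T_i(\omega,\xx)=T]\cdot\Delta(T).
\]
This is a non-empty, compact and convex subset of $\Delta(\calB)$. Its support function in direction $g\in\mathbb{R}^{\calB}$ is
\[
H_i(g,\xx)=\EE_\omega\Big[\max_{\bb\in T_i(\omega,\xx)}g_{\bb}\Big].
\]

We claim that $\Gamma_i$ has a closed graph. Let $\xx^s\to\xx$, and let $y^s\in\Gamma_i(\xx^s)$ converge to $y$. The coefficient of $h_i$ in \eqref{eq:reserve} is positive. Hence, for all but finitely many handicaps, none of the $m$ numbers \eqref{eq:reserve} of player $i$ at $\xx$ is a multiple of $\delta$. For such a handicap, her reserves at $\xx^s$ are equal to those at $\xx$ once $s$ is large, and so $U_i(\bb,\omega,\xx^s)\to U_i(\bb,\omega,\xx)$ for every $\bb$. As $\calB$ is finite, $T_i(\omega,\xx^s)\subseteq T_i(\omega,\xx)$ for all large $s$. Fatou's lemma, applied to bounded functions, now gives for every $g$
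\[
\langle g,y\rangle=\lim_s\,\langle g,y^s\rangle\leq\limsup_sH_i(g,\xx^s)\leq H_i(g,\xx).
\]
Thus $y\in\Gamma_i(\xx)$, proving the claim.

By Kakutani's fixed point theorem, there is a profile $\xx$ with $x_i\in\Gamma_i(\xx)$ for all $i$. Write $x_i=\sum_T\Pr_\omega[T_i(\omega,\xx)=T]\cdot y_{i,T}$ with $y_{i,T}\in\Delta(T)$. Let player $i$ forecast $(f_{ij}(\xx))_{j\in[m]}$, and draw her bids from $y_{i,T}$ whenever $T_i(\omega,\xx)=T$. Her bids then have distribution $x_i$. They are optimal by the definition of $T_i$, and her forecasts are optimal by the calculation in Lemma~\ref{lem:forecast}. Since the two parts of her message can be optimized separately, this is an equilibrium.
\end{proof}

\section{Valuations with complementarities}\label{sec:mph}
Subadditivity was used only in Lemma~\ref{lem:deviation}, so our analysis extends to the hierarchy of \citet{FFIILS15}. A valuation $v$ is {\em MPH-$k$} if for each bundle $S$ there are weights $a_T\geq0$ on the subsets $T\subseteq S$ of size at most $k$, such that $\sum_{T\subseteq Y}a_T\leq v(Y)$ for all $Y\subseteq S$, with equality for $Y=S$. The case $k=1$ gives the fractionally-subadditive valuations, and every monotone valuation is MPH-$m$.

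\begin{theorem}\label{thm:mph}
Consider the forecast auction with $\alpha=2k$ and $n\geq3$ players who have independent types, bounded budgets and MPH-$k$ valuations. Every Bayes-Nash equilibrium satisfies
\[
\OPT\leq(17k+2)\,\EE[\LW(\XX)]+8km\delta .
\]
\end{theorem}

\begin{proof}
Fix a player, her type and her handicap as in Section~\ref{sec:upper}. Let $S$ be an affordable bundle with weights $(a_T)$, and suppose that she bids her reserve on each item of $S$ and zero elsewhere. By \eqref{eq:sandwich} and Markov's inequality, she misses any given item of $S$ with probability at most $1/(2k)$. By the union bound, she receives the whole of any given $T\subseteq S$ with $|T|\leq k$ with probability at least $1/2$. Hence $u\geq\frac12v(S)-r(S)$, and Lemma~\ref{lem:sum} applies with $(\gamma,\kappa)=(1/2,2)$. Since $\beta\leq33k/8$, the factor $2+4\beta$ is at most $17k+2$.
\end{proof}

\section{Conclusions and possible extensions}\label{sec:open}
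Under uncertainty, budgets make every highest-bid auction in $\calS$ lose a linear factor of the realized liquid welfare. We showed that item-by-item selling can nevertheless achieve a constant factor for subadditive players with independent types, if the players also forecast prices and the forecasts are used as reserves.

We have not determined the exact ratio of the forecast auction. It is at least $4$ when $\alpha=4$: by \eqref{eq:sandwich}, an item is never sold for less than four times its expected winning bid, so it is sold with probability at most $1/4$. What is the best ratio of any auction with a constant number of bids per item? In particular, can the bound of $2$ for pure equilibria be matched for fractionally-subadditive players?

Our guarantee also asks more of the equilibrium than smoothness arguments do. It uses that types are independent and that forecasts are exact best responses, so that each player knows her reserves. It does not cover coarse correlated equilibria or learning dynamics. In a repeated sale, the seller could replace the forecasts with averages of past winning bids and announce the resulting reserves. Does such a rule guarantee a constant fraction of the optimal liquid welfare against players who learn how to bid?

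\begin{thebibliography}{99}

\bibitem[Azar et al.(2012)]{ACM12}
P.~Azar, J.~Chen, and S.~Micali.
Crowdsourced Bayesian auctions.
In {\em ITCS}, 2012.

\bibitem[Azar et al.(2017)]{AFGR17}
Y.~Azar, M.~Feldman, N.~Gravin, and A.~Roytman.
Liquid price of anarchy.
In {\em SAGT}, 2017. arXiv:1511.01132.

\bibitem[Caillaud and Robert(2005)]{CR05}
B.~Caillaud and J.~Robert.
Implementation of the revenue-maximizing auction by an ignorant seller.
{\em Review of Economic Design}, 9, 2005.

\bibitem[Caragiannis and Voudouris(2016)]{CV16}
I.~Caragiannis and A.~A. Voudouris.
Welfare guarantees for proportional allocations.
{\em Theory of Computing Systems}, 59, 2016.

\bibitem[Christodoulou et al.(2016)]{CST16}
G.~Christodoulou, A.~Sgouritsa, and B.~Tang.
On the efficiency of the proportional allocation mechanism for divisible resources.
{\em Theory of Computing Systems}, 59, 2016.

\bibitem[Dhangwatnotai et al.(2015)]{DRY15}
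P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan.
Revenue maximization with a single sample.
{\em Games and Economic Behavior}, 91, 2015.

\bibitem[Dobzinski et al.(2014)]{DNO14}
S.~Dobzinski, N.~Nisan, and S.~Oren.
Economic efficiency requires interaction.
In {\em STOC}, 2014.

\bibitem[Dobzinski and Paes Leme(2014)]{DPL14}
S.~Dobzinski and R.~Paes Leme.
Efficiency guarantees in auctions with budgets.
In {\em ICALP}, 2014. arXiv:1304.7048.

\bibitem[Feige et al.(2015)]{FFIILS15}
U.~Feige, M.~Feldman, N.~Immorlica, R.~Izsak, B.~Lucier, and V.~Syrgkanis.
A unifying hierarchy of valuations with complements and substitutes.
In {\em AAAI}, 2015.

\bibitem[Feldman et al.(2013)]{FFGL13}
M.~Feldman, H.~Fu, N.~Gravin, and B.~Lucier.
Simultaneous auctions are (almost) efficient.
In {\em STOC}, 2013. arXiv:1209.4703.

\bibitem[Feldman et al.(2015)]{FGL15}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices.
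In {\em SODA}, 2015.

\bibitem[Fotakis et al.(2019)]{FLP19}
D.~Fotakis, K.~Lotidis, and C.~Podimata.
A bridge between liquid and social welfare in combinatorial auctions with submodular bidders.
In {\em AAAI}, 2019. arXiv:1809.01803.

\bibitem[Kroll and Reiffenh\"auser(2026)]{KR26}
T.~Kroll and R.~Reiffenh\"auser.
Generalized prophet inequalities for online auctions.
arXiv:2609.39887, 2026.

\bibitem[Kroll et al.(2026)]{KST26}
T.~Kroll, G.~Sch\"afer, and A.~Tsikiridis.
Tight liquid welfare guarantees for auctions with budgets.
arXiv:2609.39532, 2026.

\bibitem[Milgrom and Weber(1985)]{MW85}
P.~Milgrom and R.~Weber.
Distributional strategies for games with incomplete information.
{\em Mathematics of Operations Research}, 10, 1985.

\bibitem[Miller et al.(2005)]{MRZ05}
N.~Miller, P.~Resnick, and R.~Zeckhauser.
Eliciting informative feedback: the peer-prediction method.
{\em Management Science}, 51, 2005.

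\bibitem[Savage(1971)]{Savage71}
L.~J. Savage.
Elicitation of personal probabilities and expectations.
{\em Journal of the American Statistical Association}, 66, 1971.

\bibitem[Syrgkanis and Tardos(2013)]{ST13}
V.~Syrgkanis and \'E.~Tardos.
Composable and efficient mechanisms.
In {\em STOC}, 2013.

\bibitem[Voudouris(2020)]{V20}
A.~A. Voudouris.
Simple combinatorial auctions with budget constraints.
arXiv:2007.14274, 2020.

\end{thebibliography}

\end{document}
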